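# Greedy Gaussian Surrogate Models Converge Globally for Baire-Generic Fitnesses in Their Kernel Space

Claude

*Autonomous unpublished manuscript*

**Abstract**—The simplest Surrogate Model (SM) algorithm evaluates the minimizer of a learned model, refits, and repeats. It never explores, and it is usually considered unreliable even for local optimization. We study it with Gaussian kernel interpolation, in exact arithmetic, for fitnesses in the reproducing kernel Hilbert space. On $\mathbb R^d$, for every $d$, we prove that it converges to the *global* minimum. This holds for almost every initial sample of $p\ge d+1$ points, and for a residual (Baire-generic) set of the fitnesses that take a negative value on the sample. The threshold $d+1$ is sharp. We also consider an Estimation of Distribution Algorithm (EDA) that perturbs each step by a fraction $\eta\in(0,1)$ of its length. Its model minimizers are asymptotically optimal for *every* such fitness, almost surely. Its error contracts asymptotically by a factor at most $\eta$ per evaluation if the minimizer is unique and nondegenerate. The main tool is the Ax–Schanuel theorem, which excludes hidden identities among greedy iterates.

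## I. INTRODUCTION

When each value of a fitness $f$ requires a simulation or an experiment, it is natural to optimize a learned model instead. Gelly, Teytaud and Gagné [1] start from the most direct version of this idea, the SM algorithm:

1) Choose an initial sample $x_1,\dots,x_p$ in the domain $D$, and evaluate $f$ on it.
2) For $n=p,p+1,\dots$:
   - Fit a model $\hat f_n$ to the $n$ known values;
   - Compute a minimizer $z_n$ of $\hat f_n$ on $D$;
   - Evaluate $f$ at $x_{n+1}=z_n$.

They observe that the theory of SM mostly concerns local models and local convergence, and they take global convergence as their goal. Their theorem concerns an EDA of which SM is a limit case, and it needs a restrictive nesting hypothesis. In their experiments, every fifth point is a quasi-random point of the whole domain.

Such safeguards are generally thought necessary. Jones [2] illustrates how minimizing an interpolant can fail to find even a local minimum. Global convergence theorems rely on target values, variance terms or random points that force exploration [3]–[7]. Local theorems use evaluations chosen to learn the gradient or to repair the geometry of the sample [8], [9]. Nevertheless, purely and mostly greedy rules often do well in experiments [10].

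The closest earlier result is due to Yarotsky [11]. In dimension one, he shows that Gaussian interpolation of sufficiently analytic functions converges for arbitrary distinct nodes, and he deduces the global convergence of expected improvement. The idea that analyticity can replace a dense sample is already there. In dimension $d\ge2$, however, infinitely many nodes may lie on the zero set of an analytic function. Moreover, a single new value can only move the minimizer of the model along a curve fixed by the past.

The goal of this paper is to prove global convergence of the unmodified SM algorithm in every dimension, for generic fitnesses in the space of the Gaussian kernel. We also study the following EDA, with parameter $\eta\in(0,1)$:

1) Start as in SM.
2) For $n=p,p+1,\dots$:
   - Compute $\hat f_n$ and its lexicographically first minimizer $z_n$;
   - Set $r_n=\eta|z_n-x_n|$, or $r_n=\eta^n$ if $z_n=x_n$;
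   - Evaluate $f$ at a point $x_{n+1}$ drawn uniformly in $D\cap B(z_n,r_n)$.

The EDA of [1] samples from an estimated level set, whereas this one samples from a ball. As in [1], SM is the limit $\eta=0$.

Section II fixes the notation. Section III proves the two convergence theorems. Section IV shows that the main restrictions on SM cannot be removed, and Section V concludes.

## II. DEFINITIONS AND NOTATIONS

Let $k(x,x')=\exp(-|x-x'|^2/2)$ and $k_x=k(\cdot,x)$. Other widths reduce to this one by rescaling. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$, so that $g(x)=\langle g,k_x\rangle$. We use the following standard facts (see [13] for background).

- Each $g\in\mathcal H$ is real-analytic and tends to $0$ at infinity. Also $\sup|g|\le\|g\|$ and $\sup|\partial^\alpha g|\le C_\alpha\|g\|$.
- The map $x\mapsto k_x$ is smooth. The vectors $k_x$ and their first partial derivatives, taken at distinct points, are linearly independent.

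Suppose that $s\in\mathcal H$ has a unique minimizer $z$, with $s(z)<0$, and that $z$ is nondegenerate, meaning that the Hessian $H$ at $z$ is invertible. Then the same holds for $s+h$ when $\|h\|$ is small, with minimizer

$$z-H^{-1}\nabla h(z)+O(\|h\|^2).\tag{1}$$

Let $V_n=\operatorname{span}(k_{x_1},\dots,k_{x_n})$, let $P_n$ be the orthogonal projection on $V_n$, and let $K_n=(k(x_i,x_j))_{i,j\le n}$. For $f\in\mathcal H$, the *Gaussian interpolant* is $\hat f_n=P_nf$. As the $V_n$ increase, $\hat f_n$ converges in $\mathcal H$ to some $\hat f_\infty$, and $f-\hat f_\infty$ vanishes at every $x_n$.

A sequence is *determining* if no nonzero real-analytic function on $\mathbb R^d$ vanishes on it. If $(x_n)$ is determining, then

$$f(z_n)-\min_Df\le2\|f-\hat f_n\|\longrightarrow0.\tag{2}$$

Given the initial sample, $\mathcal H^-$ denotes the open set $\{f\in\mathcal H:\min_{i\le p}f(x_i)<0\}$. For $f\in\mathcal H^-$, the models attain their minima on $\mathbb R^d$. The sequence $(z_n)$ is then bounded, because $\hat f_n(z_n)\le\min_{i\le p}f(x_i)$ and $\hat f_n\to\hat f_\infty$ uniformly. A set is *residual* if it contains a countable intersection of dense open sets.

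If $z$ is a critical point of $s=\sum_ic_ik_{x_i}$ and $s(z)\ne0$, then $z$ satisfies the mean-shift identity (compare [14])

$$z=\frac{\sum_ic_ik(z,x_i)\,x_i}{\sum_ic_ik(z,x_i)}.\tag{3}$$

A *history* of length $n\ge p$ is a vector $\theta=(x_1,\dots,x_p,y_1,\dots,y_n)$ with $\min_{i\le p}y_i<0$. It describes a run of SM on $\mathbb R^d$ in which the $j$-th evaluation returns $y_j$. We write $s_j\in V_j$ for the interpolant of the first $j$ answers.

A history is *proper* if each $s_j$, $p\le j\le n$, has a unique and nondegenerate minimizer $x_{j+1}$, and $x_1,\dots,x_{n+1}$ are distinct. Proper histories form an open set on which the $x_j$ are analytic.

For a proper history, put $z=x_{n+1}$ and

$$\phi=(I-P_n)k_z,\quad \psi_v=(I-P_{n+1})\partial_vk_z,\quad b=\nabla\phi(z),\quad H=\nabla^2s_n(z).$$

Define the positive definite matrix $\Sigma$ by $v^T\Sigma v'=\langle\psi_v,\psi_{v'}\rangle$, so that $\nabla\psi_v(z)=\Sigma v$. The history is *cyclic* if the vectors $(\Sigma H^{-1})^jb$, $0\le j<d$, form a basis of $\mathbb R^d$. This is also an open condition.

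## III. THEORETICAL RESULTS

Both theorems are asymptotic. They assume exact values and exact minimization of the model.

### A. The SM algorithm

**Theorem 1:**

Consider SM on $D=\mathbb R^d$.

Assume A1, *the learner*: $\hat f_n$ is the Gaussian interpolant.

Assume A2, *the sample size*: $p\ge d+1$.

Then, for Lebesgue-almost every initial sample, there is a residual subset $\mathcal G$ of $\mathcal H^-$ with the following property. For every $f\in\mathcal G$, each model has a unique minimizer, and

$$\|f-\hat f_n\|\to0,\qquad f(x_n)\to\min_{\mathbb R^d}f.$$

The proof uses three lemmas. The first identifies small patterns that make a sequence determining. The second shows that almost all histories are cyclic. The third shows that very small corrections of the model can then draw these patterns.

Call a bounded sequence *rich* if the following holds for every integer $R$. There are points $w_1,\dots,w_N$ on which no nonzero polynomial of degree at most $R$ vanishes, terms $a_m,a_{1,m},\dots,a_{N,m}$ of the sequence, and scales $\rho_{l,m}>0$, such that as $m\to\infty$

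$$\rho_{l,m}\to0,\qquad(a_{l,m}-a_m)/\rho_{l,m}\to w_l,$$

and either (i) $\rho_{l,m}$ does not depend on $l$, or (ii) $\rho_{l+1,m}/\rho_{l,m}\to0$ for every $l<N$.

**Lemma 1:** A rich sequence is determining.

**Proof:** Suppose that a nonzero analytic $g$ vanishes on the sequence. By compactness, its order of vanishing on the closure of the sequence is at most some $r\ge1$. Apply richness with $R=r(r+1)$, and write

$$g(a_m+x)=\sum_{j=0}^r\gamma_{j,m}G_{j,m}(x)+O(|x|^{r+1}).$$

Here $G_{j,m}$ is homogeneous of degree $j$ and has norm one, $\gamma_{j,m}\ge0$, and $\max_j\gamma_{j,m}\ge c>0$. The constant $c$ and the remainder are uniform in $m$.

Divide the equation $g(a_{l,m})=0$ by $\max_j\gamma_{j,m}\rho_{l,m}^j$, which is at least $c\rho_{l,m}^r$. Along a subsequence, $G_{j,m}\to G_j\ne0$, and we obtain

$$\sum_{j=0}^rt_{l,j}G_j(w_l)=0,\qquad\max_jt_{l,j}=1.$$

In case (i), $t_{l,j}$ does not depend on $l$. So a nonzero polynomial of degree at most $r$ vanishes at every $w_l$, a contradiction.

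In case (ii), for each pair $i<j$, at most one $l$ has both $t_{l,i}$ and $t_{l,j}$ nonzero. Hence all but at most $R/2$ of the $w_l$ are zeros of $\prod_jG_j$, which has degree $R/2$. Multiplying by one affine factor for each remaining point gives a contradiction. ∎

**Lemma 2:** If $p\ge d+1$, then for each $n\ge p$ almost every history of length $n$ is proper and cyclic.

**Proof:** We use two published results.

- *Ax–Schanuel theorem* [12, Theorem 3]. Let $q_1,\dots,q_\nu$ be real-analytic on a ball, and linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(q_1,\dots,q_\nu,e^{q_1},\dots,e^{q_\nu})$ has transcendence degree over $\mathbb R$ at least $\nu$ plus the generic rank of the Jacobian of $q$.
- *Analytic cell decomposition* [15]. A function on an open set that is first-order definable in the real exponential field is analytic outside a closed null set.

We argue by induction on $n$, and prove two additional properties on every ball of an open set of histories of full measure:

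(a) the coordinates of $\theta$ and the functions $k(x_i,x_j)$, $i<j\le n+1$, are algebraically independent over $\mathbb R$;

(b) for $p\le j\le n$, the point $x_{j+1}$ is a rational function of these quantities, and this rational function involves $y_j$.

Neither property changes when the ball is shrunk.

By induction (trivially if $n=p$), the points $x_1,\dots,x_n$ are distinct and analytic on an open set of full measure. Let $z$ and $z'$ be the lexicographically first and last minimizers of $s_n$. They are definable, so it suffices to work on a ball $U$ of this set where both are analytic. Put $\kappa_i=k(z,x_i)$.

*1) Kernel values can be treated as constants.* Let $\mathbb K$ be the field of functions on $U$ generated over $\mathbb R$ by all kernel values between $x_1,\dots,x_n,z,z'$. By Equation 3 and induction, each of these points that minimizes $s_j$ has the form

$$\sum_{i\le p}\beta_ix_i,\qquad\beta_i\in\mathbb K(y_1,\dots,y_j).\tag{4}$$

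Among the logarithms of these kernel values, choose any maximal family $q_1,\dots,q_\nu$ that is linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb K$ is algebraic over $\mathbb R(e^q)$.

Apply the Ax–Schanuel theorem. Then adjoin coordinates of $\theta$ whose differentials complete a basis of the span of the $dq_i$ to a basis of all differentials. Each of them raises the transcendence degree by one. So $\mathbb R(\theta,q,e^q)$ has transcendence degree at least $\nu+\dim U$.

But each $q_i$ is $-1/2$ times a squared distance, so it lies in $\mathbb K(\theta)$ by Equation 4. It is therefore algebraic over $\mathbb R(\theta,e^q)$. It follows that

$$\theta,e^{q_1},\dots,e^{q_\nu}\ \text{ are algebraically independent.}\tag{5}$$

In particular, the coordinates of $\theta$ are independent indeterminates over $\mathbb K$. From now on, "involves" refers to rational functions in $\mathbb K(\theta)$.

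*2) The minimizer is unique.* The equality $s_n(z)=s_n(z')$ reads $(\kappa-\kappa')^TK_n^{-1}y=0$, where $\kappa_i'=k(z',x_i)$. By point 1, $\kappa=\kappa'$. Equation 3 then gives $z=z'$.

*3) The minimizer involves $y_n$.* Let $\ell=\sum_i\lambda_ik_{x_i}\in V_n$ equal $1$ at $x_n$ and $0$ at the earlier points. Then $\lambda_i\in\mathbb K$ and $\lambda_n=\|\ell\|^2$. Since $\langle\ell,k_{x_n}\rangle=1$ and $\ell\ne k_{x_n}$, Cauchy–Schwarz gives $\lambda_n>1$. Moreover,

$$s_n=s_{n-1}+\bigl(y_n-s_{n-1}(x_n)\bigr)\ell.$$

Suppose that $z$ does not involve $y_n$. The equation $\nabla s_n(z)=0$ is then affine in $y_n$, so $\nabla\ell(z)=\nabla s_{n-1}(z)=0$. With $c=K_{n-1}^{-1}(y_1,\dots,y_{n-1})^T$, this means

$$\ell(z)\,z=\sum_{i\le n}\lambda_i\kappa_ix_i,\qquad s_{n-1}(z)\,z=\sum_{i<n}c_i\kappa_ix_i.\tag{6}$$

Here $\ell(z)\in\mathbb K$, and $s_{n-1}(z)$ is a nonzero linear form in $y_1,\dots,y_{n-1}$ over $\mathbb K$.

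If $n=p$, the first equation shows that $z$ involves $x_p$. The second shows that it does not, a contradiction.

If $n>p$, then $x_n$ involves $y_{n-1}$ and the earlier points do not. The first equation gives $\ell(z)\ne0$ and

$$z=\mu x_n+(\text{terms not involving }y_{n-1}),\qquad\mu=\lambda_n\kappa_n/\ell(z)\ne0.\tag{7}$$

By Equation 3, $x_n$ is a quotient of affine functions of $y_{n-1}$, with denominator $s_{n-1}(x_n)$. The coefficient of $y_{n-1}$ in this denominator is $\sum_{i<n}k(x_n,x_i)(K_{n-1}^{-1})_{i,n-1}$, which is nonzero by (a) for length $n-1$. Being nonconstant in $y_{n-1}$, the point $x_n$ has a pole where the denominator vanishes. By Equation 7, so does $z$.

The second equation in (6) now forces the linear forms $s_{n-1}(z)$ and $s_{n-1}(x_n)$ to be proportional over $\mathbb K$. Thus $(\kappa_i)_{i<n}$ is proportional to $(k(x_n,x_i))_{i<n}$, and Equation 3 gives $z=x_n$. Then $\kappa_n=\ell(z)=1$, and Equation 7 gives $\lambda_n=\mu=1$, a contradiction.

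This proves (b). In particular, $z$ is not identically equal to an earlier point.

*4) Proof of (a).* Suppose that, with rational coefficients,

$$\sum_{i\le n}\alpha_i|z-x_i|^2+\sum_{i<j\le n}\alpha_{ij}|x_i-x_j|^2$$

is constant. By Equation 3 and point 3, $z=z^0+\tau v$, where $\tau$ is a nonconstant scalar rational function of $y_n$, and neither $z^0$ nor $v\ne0$ involves $y_n$. The coefficients of $\tau^2$ and $\tau$ give

$$\sum_i\alpha_i=0,\qquad v\cdot\sum_i\alpha_ix_i=0.$$

Both vectors in this scalar product are combinations of $x_1,\dots,x_p$ with coefficients in $\mathbb K(y)$. Set all but the first coordinate of each of these indeterminate points to zero. The scalar product becomes a product of two linear forms, and the first is nonzero. Hence $\sum_i\alpha_ix_i=0$.

Property (b), applied for decreasing $i$, gives $\alpha_i=0$ for $i>p$. The remaining $\alpha_i$ vanish because $x_1,\dots,x_p$ are indeterminates. Finally, the $\alpha_{ij}$ vanish by (a) for length $n-1$, or, if $n=p$, by inspecting the terms $x_i\cdot x_j$.

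So all the squared distances between $x_1,\dots,x_n,z$ are linearly independent modulo constants. Equation 5 gives (a).

*5) The history is proper and cyclic.* Now put $c=K_n^{-1}y$, $L=\sum_ic_i\kappa_i$ and $\delta_i=x_i-z$. Differentiating the kernel gives

$$H=-L(I-M),\qquad\Sigma=I-S,\qquad b=-\sum_{i\le n}(K_n^{-1}\kappa)_i\,\kappa_i\delta_i,$$

where

$$M=\frac1L\sum_{i\le n}c_i\kappa_i\delta_i\delta_i^T,\qquad S=\sum_{i,j\le n}(K_{n+1}^{-1})_{ij}\,\kappa_i\kappa_j\delta_i\delta_j^T.$$

These are rational functions of the independent quantities in (a). To show that such a function is not identically zero on $U$, it suffices to find complex values of these quantities at which it is defined and nonzero. The values need not come from a run of the algorithm.

First, $b=(\kappa^TK_n^{-1}\kappa)z$ plus terms not involving $y_n$. So $b\not\equiv0$ by point 3.

Second, $\det(M-S)\not\equiv0$. Indeed, start from a history where all $c_i\ne0$ and the initial sample affinely spans $\mathbb R^d$. This is possible since $p\ge d+1$. Substitute $\kappa_i=t/c_i$. Then $z$ becomes the centroid of $x_1,\dots,x_n$, and $M$ becomes their invertible covariance matrix, while $S=O(t^2)$.

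Fix a history in $U$ where $b\ne0$ and $M-S$ is invertible. There is a complex matrix $T$ such that

$$T(M-S)T^T=\Lambda:=\operatorname{diag}(1^2,\dots,d^2)$$

and $Tb$ has no zero coordinate. To obtain it, reduce $M-S$ to $I$ by congruence, apply a generic rotation, and rescale the coordinates.

Keep $y$ and all kernel values fixed, and substitute $tTx_i$ for $x_i$, $i\le p$. By Equation 4, every point undergoes the same linear map. For small $t\ne0$, the new $H$ is invertible, the new $b$ is $tTb$, and the new matrices satisfy

$$-L\,\Sigma H^{-1}=I+t^2\Lambda+O(t^4).$$

The vectors $\Lambda^jTb$, $0\le j<d$, form a basis by the Vandermonde formula. This persists when $\Lambda$ is replaced by $\Lambda+O(t^2)$. It is also unchanged by scaling the matrix or adding a multiple of $I$.

Thus neither $\det H$ nor the determinant defining cyclicity is identically zero on $U$. Nonzero analytic functions have null zero sets, so the induction is complete. ∎

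**Lemma 3:** Take a proper and cyclic history of length $n$, a vector $w\in\mathbb R^d$ and $\epsilon>0$. For every small enough $\rho>0$, the history has a proper extension of length $n+d$ such that

$$\left|\frac{x_{n+d+1}-x_{n+1}}\rho-w\right|<\epsilon,\qquad\|s_j-s_{j-1}\|<\epsilon\quad(n<j\le n+d).$$

**Proof:** The construction resembles the Lanczos process. Let $A=H^{-1}\Sigma$, $v_0=H^{-1}b$ and $W_j=\operatorname{span}(v_0,\dots,A^{j-1}v_0)$. By cyclicity, $\dim W_j=j$ for $j\le d$.

Choose a $\Sigma$-orthonormal basis $e_1,\dots,e_d$ with $e_j\in W_j$, and put $v_j=Ae_j$ for $1\le j<d$. Then $v_0,\dots,v_{j-1}$ is a basis of $W_j$. After moving $w$ by less than $\epsilon/2$, we can write $w=-\sum_{j<d}\alpha_jv_j$ with every $\alpha_j\ne0$.

Write $\zeta_j=x_{n+1+j}$, so that $\zeta_0=z$. For $0\le j<d$, choose the answer at $\zeta_j$ so that

$$s_{n+1+j}-s_{n+j}=\rho\alpha_j\phi_j.$$

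Here $\phi_0=\phi$, and for $j\ge1$, $\phi_j$ is a unit vector of $V_{n+1+j}$ orthogonal to $V_{n+j}$. Such an answer exists because $\phi_j$ vanishes at all earlier points.

We show by induction on $j\ge1$ that, as $\rho\to0$ and with a suitable sign for $\phi_j$,

$$\frac{\zeta_j-z}\rho\to\chi_j:=-\sum_{i<j}\alpha_iv_i,\qquad\phi_j\to\psi_{e_j}.$$

The first limit follows from Equation 1, the limits of the earlier $\phi_i$, and the identity $H^{-1}\nabla\psi_{e_i}(z)=v_i$. The minimizer $\zeta_j$ is unique and nondegenerate for small $\rho$. It is a new point because $\chi_j\in W_j\setminus W_{j-1}$.

For $1\le i\le j$, we have $\rho^{-1}(I-P_{n+1})k_{\zeta_i}\to\psi_{\chi_i}$, and these limits are linearly independent. Continuity of Gram–Schmidt orthogonalization gives the second limit. Taking $j=d$ concludes. ∎

**Proof of Theorem 1:** By Lemma 2 and Fubini's theorem, almost every initial sample has the following property: for every $n$, almost every admissible answer vector gives a proper and cyclic history. Fix such a sample.

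Let $O_n$ be the set of $f\in\mathcal H^-$ whose first $n$ evaluations form a proper history, with $O_{p-1}=\mathcal H^-$. This set is open. The points $x_1,\dots,x_{n+1}$ and the models up to $\hat f_{n+1}$ are continuous on it.

*1) Generic runs are proper and cyclic.* Let $f\in O_{n-1}$ have answers $y\in\mathbb R^n$. An answer vector $y'$ close to $y$ produces points $x_1',\dots,x_n'$ close to $x_1,\dots,x_n$. Add to $f$ the interpolant of the residuals $y_j'-f(x_j')$. The resulting fitness has answers $y'$, and it tends to $f$ as $y'\to y$.

By induction, the fitnesses whose history of length $n$ is proper and cyclic form a dense open subset of $\mathcal H^-$. Let $\Omega$ be the intersection of these sets. It is a dense $G_\delta$, hence a Baire space.

*2) Late corrections are uniformly small near generic fitnesses.* For $j>p$, the function $\xi_j(f)=\|\hat f_j-\hat f_{j-1}\|$ is continuous on $O_{j-1}$, and $\xi_j(f)\to0$ for each $f\in\Omega$. We apply Osgood's classical category argument.

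For each $\delta>0$, the sets

$$\{f\in\Omega:\xi_j(f)\le\delta\text{ for all }j\ge n\},\qquad n>p,$$

are closed in $\Omega$ and cover it. The union of their relative interiors is therefore open and dense. Intersect these unions over $\delta=1,1/2,1/3,\dots$ to obtain a dense set $\Omega^*$.

Each $f\in\Omega^*$ satisfies

$$f_i\to f,\quad j_i\to\infty,\quad f_i\in O_{j_i-1}\quad\Longrightarrow\quad\xi_{j_i}(f_i)\to0.\tag{8}$$

This is immediate when $f_i\in\Omega$. It extends to $f_i\in O_{j_i-1}$ by density of $\Omega$ and continuity of $\xi_{j_i}$.

*3) Every pattern occurs on a dense open set.* For each $R$, fix $w_1,\dots,w_N$ on which no nonzero polynomial of degree at most $R$ vanishes. Let $\mathcal G(R,\epsilon)$ be the set of fitnesses for which some proper initial part of the run contains points $a,a_1,\dots,a_N$ with

$$|(a_l-a)/\rho_l-w_l|<\epsilon\qquad(1\le l\le N)$$

for some scales $0<\rho_l<\epsilon\rho_{l-1}$, where $\rho_0=1$. This set is open. We show that its closure contains every $f\in\Omega^*$.

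Fix a small $\epsilon'>0$ and a large $n$. Put $n_l=n+(l-1)d$, $a_l=x_{n_l+1}$ and $a=a_{N+1}$. Start from $h=f$, and for $l=1,\dots,N$ proceed as follows.

- Apply Lemma 3 to the history of $h$ of length $n_l$, with vector $-w_l$, tolerance $\min(\epsilon',1/n)$, and a scale $\rho_l<\epsilon'\rho_{l-1}$. This prescribes models $s_j$ for $n_l<j\le n_{l+1}$.
- For these $j$ in increasing order, replace $h$ by $h+s_j-P_jh$. The first $j-1$ answers are unchanged, and the $j$-th becomes the prescribed one. The change has norm at most $\xi_j(h)+1/n$.
- By point 1, move $h$ by less than $1/n$ so that its history of length $n_{l+1}$ is cyclic. Take this move small enough to preserve the strict inequalities $|(a_i-a_{i+1})/\rho_i-w_i|<\epsilon'$ for $i\le l$.

Since $a_l-a=\sum_{i\ge l}(a_i-a_{i+1})$, the final $h$ belongs to $\mathcal G(R,\epsilon)$ if $\epsilon'$ is small enough in terms of $\epsilon$ and the $w_l$.

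There are $N(d+1)$ modifications, a number independent of $n$. By Equation 8 and induction on the modifications, each intermediate $h$ tends to $f$ as $n\to\infty$. So $\mathcal G(R,\epsilon)$ is dense.

*4) Conclusion.* The set $\mathcal G=\Omega\cap\bigcap_{R,m}\mathcal G(R,1/m)$ is residual. For $f\in\mathcal G$, the sequence $(x_n)$ is bounded and rich, through case (ii). Lemma 1 and Equation 2 complete the proof. ∎

### B. The EDA

**Theorem 2:**

Consider the EDA of the introduction, with any $\eta\in(0,1)$ and any initial sample of $p\ge1$ points.

Assume A1, as above.

Assume A3, *the fitness*: either $D=\mathbb R^d$ and $f\in\mathcal H^-$, or $D=[0,1]^d$ and $f\in\mathcal H$.

Then, almost surely, $\|f-\hat f_n\|\to0$ and $f(z_n)\to\min_Df$.

If moreover $f$ has a unique minimizer $x^*$ on $D$, which is interior and nondegenerate, then almost surely

$$\limsup_n|x_n-x^*|^{1/n}\le\eta.$$

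**Proof:** The sequence $(z_n)$ is bounded, and $|x_{n+1}|\le\eta|x_n|+2|z_n|+1$. So $(x_n)$ and $(r_n)$ are bounded.

Let $\mathcal F_n=\sigma(x_1,\dots,x_n)$ and $u_n=(x_{n+1}-x_n)/r_n$. Then $|u_n|\le1+1/\eta$. Given $\mathcal F_n$, the vector $u_n$ has a density bounded by a constant $\Gamma$ depending only on $d$. For the cube, this holds because $D\cap B(z_n,r_n)$ contains a cube of side $r_n/\sqrt d$.

*1) Cluster points have many extensions.* Let $(Z_n)$ be an adapted sequence in a separable metric space. For each cluster point $Z$, let $\mathcal U(Z)$ be the compact set of $u$ such that $(Z,u)$ is a cluster point of $(Z_n,u_n)$. We claim that, almost surely, every $\mathcal U(Z)$ has positive volume.

Let $B$ range over a countable base of the space. Let $O$ range over the finite unions of open rational boxes of volume at most $1/(2\Gamma)$. Lévy's conditional Borel–Cantelli lemma [16] says that adapted events occur infinitely often, almost surely, when the sum of their conditional probabilities diverges. Hence, almost surely and for all $B$ and $O$, if $Z_n\in B$ infinitely often, then $Z_n\in B$ and $u_n\notin O$ hold together infinitely often.

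A compact null set $\mathcal U(Z)$ would lie in one such $O$. Shrinking $B$ to $Z$ would then give a cluster point $(Z,u)$ with $u\notin O$, a contradiction.

*2) The sequence is determining.* If $r_n\not\to0$, apply point 1 to $Z_n=(x_n,r_n)$. The cluster points of $(x_n)$ contain a set $x+r\,\mathcal U(x,r)$ with $r>0$. It has positive volume, so the sequence is determining.

Suppose now that $r_n\to0$. For every $J\ge0$, apply point 1 to the window formed by $u_n,\dots,u_{n+J-1}$ and the ratios $r_{n+i}/r_{n+j}\in[0,\infty]$, $0\le i,j\le J$. This window is $\mathcal F_{n+J}$-measurable and lies in a compact space.

Extend cluster points one step at a time, and then diagonalize. This gives $n_m\to\infty$ such that, for all $i,j\ge0$,

$$r_{n_m+i}/r_{n_m+j}\to t_{ij},\qquad u_{n_m+j}\to\bar u_j.$$

Each $\bar u_J$ is chosen in a set of positive volume. We may therefore take its coordinates algebraically independent over the countable field generated by the coordinates of $\bar u_0,\dots,\bar u_{J-1}$ and the finite $t_{ij}$, $i,j\le J$.

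Write $i\preceq j$ if $t_{ij}<\infty$. This is a total preorder, and $i\prec j$ means $t_{ij}=0$. Fix $N$. In each of the following cases we find indices $j_1<\dots<j_N$ and limits $w_l$ as in the definition of richness.

- *Some tail $\{j\ge i\}$ has no greatest element.* Choose $j_l\ge i$ such that $j\prec j_l$ whenever $i\le j<j_l$. Then
$$(x_{n_m+j_l+1}-x_{n_m+i})/r_{n_m+j_l}\to\bar u_{j_l}.$$
This is case (ii), after reversing the order of the indices.
- *Infinitely many indices strictly dominate all later ones.* Choose the $j_l$ among them. Then
$$(x_{n_m+j_l}-x_{n_m+j_N+1})/r_{n_m+j_l}\to-\bar u_{j_l}.$$
This is again case (ii).
- *Neither holds.* Take a tail containing no index that strictly dominates all later ones, and let $i$ be a greatest element of it. Infinitely many later indices are equivalent to $i$, since otherwise the last index equivalent to $i$ would strictly dominate its successors. Choose the $j_l$ among them. Then
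$$(x_{n_m+j_l+1}-x_{n_m+i})/r_{n_m+i}\to\sum_{j=i}^{j_l}t_{ji}\bar u_j,\qquad0<t_{j_li}<\infty.$$
This is case (i).

In each case, all coordinates of $w_1,\dots,w_N$ are algebraically independent over $\mathbb Q$. For $N=\binom{R+d}d$, their interpolation determinant for polynomials of degree at most $R$ is therefore nonzero. So the sequence is rich. Lemma 1 and Equation 2 prove the first assertion.

*3) The rate.* Put $g_n=f-\hat f_n$, $\varepsilon_n=|x_n-x^*|$ and $\Delta_n=|\det(u_{n-d},\dots,u_{n-1})|$. Below, $C$ denotes constants independent of $n$.

We have $z_n\to x^*$, and the models are eventually uniformly strongly convex near $x^*$. So $|z_n-x^*|\le C|\nabla g_n(x^*)|$ for large $n$.

The function $g_n$ vanishes at $x_{n-d},\dots,x_n$. Apply Rolle's theorem on the $d$ segments joining consecutive points, and then Cramer's rule. This gives

$$|\nabla g_n(x^*)|\le C\|g_n\|\,\Delta_n^{-1}\max_{n-d\le i\le n}\varepsilon_i.$$

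Also, $\varepsilon_{n+1}\le\eta\varepsilon_n+\eta^n+2|z_n-x^*|$. Hence $E_n=\max_{n-d\le i\le n}\varepsilon_i/\eta^i$ satisfies, for large $n$,

$$E_{n+1}\le\bigl(1+C\|g_n\|/\Delta_n\bigr)E_n+1/\eta.\tag{9}$$

The number $\Delta_n$ is the product of the distances from each of $u_{n-d},\dots,u_{n-1}$ to the span of its predecessors in this list. The density bound therefore gives $\mathbb E[\Delta_n^{-1/2}\mid\mathcal F_{n-d}]\le C$. Apply the strong law for martingale differences of bounded variance to each residue class modulo $d$. It gives $\sum_{j\le n}\Delta_j^{-1/4}=O(n)$ almost surely.

Since $\|g_j\|\to0$ and $\ln(1+t)\le4t^{1/4}$, the product of the factors in Equation 9 is $e^{o(n)}$. Thus $E_n\le e^{o(n)}$, and the proof is complete. ∎

The two theorems have the following consequences for the choice of parameters.

- For generic asymptotic convergence, SM needs only $d+1$ initial points, whatever the number of local optima. The finite-time bound of [1], for its own EDA, requires a population that grows with the VC-dimension. Here the sublevel sets of $\mathcal H$ have infinite VC-dimension.
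- The EDA needs one point per generation, and no steps that sample the whole domain.
- Decreasing $\eta$ improves the asymptotic rate bound, in every dimension, without losing the global guarantee.

## IV. COUNTEREXAMPLES

We say that SM *fails* on $f$ if $\liminf_nf(x_n)>\min_Df$. Failure on a nonempty open set excludes generic convergence.

### A. Fewer than $d+1$ initial points

If $p\le d$, Equation 3 keeps every iterate in the affine hull of the sample, which is a proper affine subspace. Take a point $a$ outside it. Then SM fails on a neighborhood of $-k_a\in\mathcal H^-$. So A2 is sharp.

### B. Exceptional fitnesses

In the setting of Theorem 1, failure occurs on a dense subset of $\mathcal H^-$. Take $f\in\Omega$ and a large $n$, and subtract the small function $\hat f_n-\hat f_{n-1}$. The $n$-th evaluation now leaves the model unchanged, so SM stays at $x_n$ forever.

Adding an arbitrarily small function that vanishes at $x_1,\dots,x_n$ makes the gradient at $x_n$ nonzero without changing the run. This is the type of failure described in [2]. Theorem 1 shows that it is meagre, although dense.

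### C. Corners

Let $D=[0,1]^d$, and suppose that no coordinate of $x_1$ equals $1/2$. The unique minimizer of $k_{x_1}$ on $D$ is the farthest corner $a$. All partial derivatives are nonzero there, so small perturbations have the same minimizer.

Choose $g\in\mathcal H$ vanishing on the sample and at $a$, with $\min_Dg\le-3$. For $f=k_{x_1}+g+h$ and small $\|h\|$, induction shows that every model equals $k_{x_1}+P_nh$ and every new point equals $a$. So SM fails on an open set. This is why Theorem 1, unlike Theorem 2, is stated only on $\mathbb R^d$.

### D. Finitely smooth kernels

Replace $k$ by a Matérn kernel with $k(x,x)=1$. Its space contains all smooth compactly supported functions [13]. Let $B=\{k_{x_1}\ge1/2\}$, and choose such a function $g$ vanishing on $B$ and on the sample, with $\min g=-3$.

Take $f=-k_{x_1}+g+h$ with $\|h\|<1/4$. By induction, every model equals $-k_{x_1}+P_nh$ and has its minimizers in $B$. On $B$ we have $f>-5/4$, whereas $\min f<-11/4$. So SM fails on an open set, for every initial sample.

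## V. CONCLUSION

A global analytic model can turn purely greedy evaluations into information about the whole domain. For Gaussian interpolation and fitnesses in its space, under the hypotheses of Section III, we proved:

- Baire-generic global convergence of the SM algorithm of [1] on $\mathbb R^d$, in every dimension, with the sharp initial sample size $d+1$;
- Almost sure global convergence for every admissible fitness once the steps carry arbitrarily small relative noise, with asymptotic contraction factor at most $\eta$ at a unique, interior, nondegenerate minimizer.

Several limitations remain. We give no bound on the time needed to leave a local optimum. The proofs use tightly clustered points, so they imply nothing for noisy values or fixed-precision arithmetic. Finally, a residual set need not have positive probability. We have not determined whether unperturbed SM converges almost surely under a Gaussian prior when $d\ge2$.
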